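# Minimax rates of estimation for optimal transport maps on a Hilbert space with unknown coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport maps between infinite-dimensional spaces can be estimated at a polynomial rate when they are γ-smooth in a given coordinate system. We prove that the coordinates need not be given. If the potential is γ-smooth in an unknown infinite sequence of linear functionals, the minimax exponent is the same as when the functionals are known. A single estimator attains it without knowing the coordinates, the smoothness or the source. The admissible sources include Gaussian processes, diffusions with bounded drift, and uniform measures on Hilbert cubes. Regression behaves differently: one unknown direction already limits its rate to $n^{-1/2}$. We also show that the coordinates matter for computation. Under a standard lattice assumption, no polynomial-time estimator attains any polynomial rate, even on a class whose minimax risk is nearly $1/n$.

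## 1. Introduction

### 1.1. Background

Let $P$ and $Q$ be probability measures on a separable Hilbert space $H$, such as the laws of two random curves. The *optimal transport map* (OT map) $T_0$ minimizes $\int\|T(x)-x\|^2\,dP(x)$ subject to $T_\#P=Q$. We wish to estimate it in $L^2(P)$ from two independent, unpaired samples of size $n$.

For $\alpha$-Hölder maps on $\mathbb R^d$, the minimax risk is $n^{-2\alpha/(2\alpha-2+d)}\vee n^{-1}$ up to logarithms [HR]. This gives nothing when $d=\infty$. Ponnoprat and Imaizumi [PI] recovered a polynomial rate by assuming that the potential is *γ-smooth*, so that its smoothness increases along a prescribed sequence of coordinates.

This assumption singles out a basis, whereas the transport cost is invariant under rotations. A function that is γ-smooth in one basis is in general not γ-smooth in another. For functional data there is seldom a reason to expect that the right basis is the Fourier basis or the principal components of $P$. So we ask:

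> Does the polynomial rate come from the structure of the map, or from being told infinitely many directions in $H$?

One would expect unknown directions to be expensive. In regression, a single unknown direction in $H$ forces a risk of at least order $n^{-1/2}$, however smooth the function is (Proposition 6).

### 1.2. Our result

We consider maps $T_0=\mathrm{Id}-\nabla\phi_0$ with

$$\phi_0(x)=g(\langle u_1,x\rangle,\langle u_2,x\rangle,\dots),$$

where $g$ is γ-smooth and the vectors $u_i\in H$ are unknown. They need not be orthogonal or related to $P$. The rate is governed by the index

$$\theta(\gamma)=\sup_{s\ne0}\frac{(\sum_is_i-2\max_is_i)_+}{\gamma(s)}.\tag{1}$$

**Theorem (informal version of Corollary 5).** *Let $\tau\in[1,n]$ bound the trace of the covariance of the source's reference measure. The minimax risk with unknown coordinates is*

$$n^{o(1)}\Big(n^{-2/(2+\theta(\gamma))}+\frac\tau n\Big).$$

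*The first term is already necessary when the coordinates and the source are known. One estimator attains the bound for all $\gamma$ and $\tau$.*

On a Hilbert space $\tau$ is a constant, so learning the whole coordinate system leaves the exponent unchanged. The reason is a match between two exponents. The transport loss measures gradients, so a parameter acting at spatial scale $h$ contributes $h^2/n$ to the risk, instead of $1/n$. To specify a direction in $H$ at scale $h$ takes at most $\tau h^{-2}$ parameters. Each dyadic scale therefore costs only $\tau/n$ per direction.

**Theorem (informal version of Theorem 8).** *Fix a suitable Gaussian source, and let the potential depend on one unknown direction. The minimax risk is at most $(\log n)^C/n$. Every efficient statistical query algorithm has risk at least $(\log n)^{-C}$. A polynomial-time estimator with any polynomial rate would give polynomial-time quantum algorithms for worst-case lattice problems.*

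| Study | Space | Coordinates | Rate |
|---|---|---|---|
| [HR] | $\mathbb R^d$ | not needed | $n^{-2\alpha/(2\alpha-2+d)}\vee n^{-1}$ |
| [PI] | Hilbert cube | given, aligned with the cube | $n^{-2/(2+\theta)}$ |
| Corollary 5 | Hilbert space | unknown | $n^{-2/(2+\theta)}$ |
| Theorem 8 (efficient query algorithms) | Hilbert space | unknown | at least $(\log n)^{-C}$ |

*Table 1. Squared $L^2(P)$ risks. Factors $n^{o(1)}$ are omitted in the first three rows.*

### 1.3. Related work

**OT map estimation.** The closest work is [PI]. An earlier version of that paper states the rate in terms of $\sup_s\sum_is_i/\gamma(s)$. The current version identifies the index (1), up to a normalization of $\gamma$, and proves the rate up to $n^{o(1)}$. The index is therefore due to its authors. Their model has known coordinates, requires $\theta<2$, and excludes Gaussian sources.

Estimation through the semi-dual comes from [HR]. It was extended to general classes, including nonconvex candidates, in [DNP], and to heavier tails in [DLX]. The general bounds in those papers use the metric entropy of the potentials. Uniformly over our sources, that entropy at accuracy $\varepsilon$ is at least of order $\varepsilon^{-2}$, so these bounds cannot go below $n^{-1/2}$. The recent paper [JCG] treats Gaussian spaces with paired observations.

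**Unknown directions.** Niles-Weed and Rigollet [NR] introduced the spiked transport model, in which two measures on $\mathbb R^d$ differ on a subspace of small dimension. Their bounds concern the Wasserstein distance and grow with $d$. Map estimation in that model is treated in [DNP], again in finite ambient dimension. Boedihardjo [Boe] proved that the empirical max-sliced 1-Wasserstein distance in Hilbert space has order $n^{-1/2}$. That is a dimension-free but unlocalized bound. Faster rates need the localized Proposition 4, which is our main technical contribution.

**Computational limits.** Theorem 8 follows the hidden-direction method of [DKS]. Statistical query bounds for the spiked Wasserstein distance appear in [NR]. The lattice reduction that we invoke is due to [BRST], and Song [So] used this line of work for score estimation. Our addition is to realize a hard instance by a smooth OT map from one fixed source.

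### 1.4. Notation

The set $\mathbb N_0^\infty$ consists of finitely supported sequences of nonnegative integers. For such a sequence, $|s|_0$, $|s|_1$ and $|s|_\infty$ are the number of nonzero entries, their sum and their maximum. We write $Pf=\int f\,dP$, and $P_n$ is the empirical measure. For vector-valued or operator-valued functions, $\|\cdot\|_\infty$ is the supremum of the Hilbert norm or operator norm. Constants $c,C$ may change between lines.

## 2. Problem setting

### 2.1. Potential functions

The space $H$ is infinite-dimensional. We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q=(T_0)_\#P$. Here $T_0=\nabla\varphi_0$ for a differentiable convex function $\varphi_0=\frac12\|\cdot\|^2-\phi_0$, and both measures have finite second moments. By the equality case of Fenchel's inequality, $T_0$ is the unique OT map.

For a candidate $\phi$, put $\varphi=\frac12\|\cdot\|^2-\phi$ and $\varphi^*(y)=\sup_{x\in H}\{\langle x,y\rangle-\varphi(x)\}$. Define

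$$r_\phi(x)=\varphi(x)+\varphi^*(T_0x)-\langle x,T_0x\rangle=\sup_{z\in H}\{\langle z-x,T_0x\rangle-\varphi(z)+\varphi(x)\}.$$

Then $\ell(\phi)=Pr_\phi$ is the excess of the semi-dual objective $P\varphi+Q\varphi^*$ over its minimum. Bounding the expression in the supremum by quadratics gives the standard inequalities

$$r_\phi(x)\ge\frac{\|\nabla\varphi(x)-T_0x\|^2}{2(1+\|\nabla^2\phi\|_\infty)},\qquad r_\phi(x)\le\frac{\|\nabla(\phi-\phi_0)\|_\infty^2}{2\eta}.\tag{2}$$

The second holds when $\varphi_0$ is $\eta$-strongly convex. Neither requires $\varphi$ to be convex.

### 2.2. Source distributions

**Definition 1.** For $\tau\ge1$, let $\mathcal M(\tau)$ be the set of laws of

$$x_0+\sum_j\sigma_j\zeta_je_j,\qquad 0\le\sigma_j\le1,\qquad\sum_j\sigma_j^2\le\tau.$$

Here $x_0\in H$, $(e_j)$ is any orthonormal basis, and the $\zeta_j$ are independent log-concave variables with mean zero and variance one. For $K\ge0$, let $\mathcal P(\tau,K)$ be the set of probability measures $P=p\mu$ with $\mu\in\mathcal M(\tau)$ and

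$$\int p^r\,d\mu\le e^{Kr^2}\quad\text{for all real }|r|\ge1.$$

After scaling, every Gaussian measure on $H$ and the uniform measure on every Hilbert cube belong to some $\mathcal M(\tau)$. The density $p$ need not be smooth, and any $p$ with $|\log p|\le K$ is allowed.

The class also contains the law on $L^2[0,1]$ of $dX_t=\mathsf b_t(X)\,dt+dB_t$, $X_0=0$, for any predictable drift with $\mathsf b^2\le K$. Indeed, with $\mu$ the Wiener measure, Girsanov's formula gives $\mu p^r\le e^{K(r^2-r)/2}$ for $|r|\ge1$.

## 3. Function space for optimal transport maps and potentials

### 3.1. γ-smoothness in unknown coordinates

For $s\in\mathbb N_0^\infty$, let $\mathcal T_s$ be the space of real trigonometric polynomials $\sum_lc_le^{2\pi\mathrm i\langle l,y\rangle}$ with integer frequencies $|l_i|<2^{s_i}$. It contains the dyadic block of scale $s$ used in [PI]. Bernstein's inequality gives $\|\partial_ig\|_\infty\le2\pi2^{s_i}\|g\|_\infty$ on $\mathcal T_s$.

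**Definition 2.** A smoothness map $\gamma:\mathbb N_0^\infty\to[0,\infty]$ is *admissible* if:

- it is nondecreasing, with $\gamma(0)=0$ and $\gamma(1,0,\dots)<\infty$;
- $\gamma(ms)=m\gamma(s)$ for all integers $m\ge1$;
- for some $c,q>0$ and all $s\neq0$,

$$\gamma(s)\ge|s|_\infty,\qquad\gamma(s)\ge c|s|_0^{1+q},\qquad\gamma(s)\ge c\,(\max\operatorname{supp}s)^q.\tag{3}$$

**Definition 3.** Fix $R\ge1$, $\kappa\ge0$ and $\eta\in(0,1)$. The class $\mathcal F^\gamma$ consists of the potentials

$$\phi(x)=\sum_sg_s(Ux),\qquad Ux=(\langle u_i,x\rangle)_{i\ge1},$$

such that $\frac12\|\cdot\|^2-\phi$ is $\eta$-strongly convex and

$$g_s\in\mathcal T_s,\qquad\|g_s\|_\infty\le R2^{-\gamma(s)-|s|_\infty},\qquad\|u_i\|\le Ri^\kappa.\tag{4}$$

The factor $2^{-|s|_\infty}$ makes $\gamma$ the smoothness of the displacement $\nabla\phi$. The minimax risk is

$$\mathscr R_n(\gamma,\tau)=\inf_{\widehat T}\ \sup_{P\in\mathcal P(\tau,K),\ \phi_0\in\mathcal F^\gamma}\mathbb E\|\widehat T-T_0\|^2_{L^2(P)}.$$

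By (3), a scale with $\gamma(s)\le J$ has at most $(J/c)^{1/(1+q)}$ nonzero entries. These are at most $J$ and lie in the first $(J/c)^{1/q}$ positions. There are therefore $2^{o(J)}$ such scales. Bernstein's inequality then gives

$$\sum_{\gamma(s)>J}\|\nabla(g_s\circ U)\|_\infty\le2^{-J+o(J)}\tag{5}$$

uniformly over $\mathcal F^\gamma$. In particular, every $\phi\in\mathcal F^\gamma$ is continuously differentiable.

The index $\theta(\gamma)$ is finite. Indeed, monotonicity, homogeneity and (3) bound the $j$-th largest entry of $s$ by $\gamma(s)/(cj^{1+q})$.

### 3.2. Examples

Let $1\le a_1\le a_2\le\cdots$.

**Example 1 (mixed smoothness).** Take $\gamma(s)=\sum_ia_is_i$ with $a_i\gtrsim i^q$. Writing a nonincreasing $s$ as a sum of indicators of initial segments gives

$$\theta=\sup_{j\ge3}\frac{j-2}{a_1+\dots+a_j}.$$

**Example 2 (anisotropic smoothness).** Take $\gamma(s)=\max_ia_is_i$ with $a_i\gtrsim i^{1+q}$. Then

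$$\theta=\max_{t\ge0}\Big\{\sum_i\min(t,a_i^{-1})-2t\Big\}=\sum_{i\ge3}a_i^{-1}.$$

**Example 3 (finitely many directions).** Take $\gamma(s)=\alpha|s|_\infty$ with $\alpha\ge1$ when $s$ is supported in $\{1,\dots,d\}$, and $\gamma(s)=\infty$ otherwise. Then $\theta=(d-2)_+/\alpha$, which gives the exponent of [HR].

One may also add $|s|_\infty$ to the map in Example 1 or 2, and then $a_1>0$ suffices. This is the normalization in the current version of [PI].

## 4. Fundamental limits: Lower bound of the minimax risk

### 4.1. Statement

**Theorem 1.** *Let $\gamma$ be admissible.*

1. *Fix a centered Gaussian $P\in\mathcal M(1)$ with all $\sigma_j>0$, and fix $u_i=e_i$. The minimax risk in this submodel is at least $n^{-2/(2+\theta(\gamma))-o(1)}$.*
2. *For $1\le\tau\le n$, we have $\mathscr R_n(\gamma,\tau)\ge c\tau/n$, with $c>0$ independent of $n$ and $\tau$.*

### 4.2. Proof outline

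For the first part we place bumps on a grid whose shape nearly attains the supremum in (1). This adapts the constructions of [HR] and [PI]. For the second we use a sinusoidal potential whose gradient is close to an unknown translation. Both bounds follow from Fano's inequality; see Appendix A.

## 5. Attainability: Upper bound of the minimax risk

### 5.1. Construction of the estimator

Let $n\ge2$. Choose integers $k\ge1$ and $L\ge\max(2,k,\log_2n)$, and put $M=L^k$. Let $\mathcal A$ be the set of scales $s$ supported in $\{1,\dots,L\}$ with $|s|_0\le k$ and $2^{|s|_\infty}\le n$. Then $|\mathcal A|\le(1+L^2)^k\le M^3$. Assign to each scale the cost

$$\mathfrak d(s)=\max_{t\in\mathbb N_0}\ 4^{-t}\prod_i2^{\min(s_i,t)}.$$

For $v\in\{1,2,4,\dots\}$ with $v\le n$, define

$$\mathcal S_v=\Big\{\sum_{s\in\mathcal A,\ \mathfrak d(s)\le v}g_s\circ U:\ g_s\in\mathcal T_s,\ \|g_s\|_\infty\le L4^{-|s|_\infty},\ \|u_i\|\le L\Big\}.$$

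The directions $u_1,\dots,u_L$ range over a ball of $H$. Given $\lambda>0$, let $(\hat v,\hat\phi)$ minimize

$$\frac1n\sum_{i=1}^n\varphi(X_i)+\frac1n\sum_{i=1}^n\varphi^*(Y_i)+\frac{\lambda v}n\tag{6}$$

over $v$ and $\phi\in\mathcal S_v$, to within $1/n$. The criterion is continuous in the coefficients and directions, so the choice can be made measurably from a countable dense set. The estimator is $\widehat T=\mathrm{Id}-\nabla\hat\phi$.

### 5.2. Statement

We first give a nonasymptotic bound that assumes no smoothness of $T_0$.

**Theorem 2 (oracle inequality).** *There are absolute constants $C_0,C$ with the following property. Let $P=p\mu$, where $\mu\in\mathcal M(\tau)$ and*

$$P(p>M)+\mu(p<1/M)\le n^{-4}.\tag{7}$$

*If $\lambda\ge M^{C_0}$, then*

$$\mathbb E\|\widehat T-T_0\|^2_{L^2(P)}\le M^C\inf_v\inf_{\phi\in\mathcal S_v}\Big\{\ell(\phi)+\frac{\lambda v+\tau}n\Big\}.$$

**Theorem 3 (adaptive upper bound).** *For large $n$, take*

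$$L=\big\lceil e^{(\log\log n)^2}\big\rceil,\qquad k=\Big\lceil\frac{\log n}{(\log\log n)^3}\Big\rceil,\qquad\lambda=n^{1/\sqrt{\log\log n}}.$$

*For every admissible $\gamma$ and all fixed $R,\kappa,\eta,K$,*

$$\sup_{P\in\mathcal P(\tau,K),\ \phi_0\in\mathcal F^\gamma}\mathbb E\|\widehat T-T_0\|^2_{L^2(P)}\le n^{o(1)}\Big(n^{-2/(2+\theta(\gamma))}+\frac\tau n\Big),$$

*uniformly in $\tau\ge1$. In Example 3 with $|\log p|\le K$, the choice $k=d$, $L=\lceil\log^2n\rceil$, $\lambda=M^{C_0}$ replaces $n^{o(1)}$ by a power of $\log n$.*

### 5.3. Proof outline

Write $A\lessapprox B$ if $A\le M^CB$ for an absolute constant $C$. This notation absorbs absolute constants, fixed powers of $k$, $L$ and $\log n$, and factors $L^{Ck}$.

Put $\mathcal D_v=\mathcal S_v-\mathcal S_v$. By Bernstein's inequality there is a number $1\le\beta\lessapprox1$ that bounds $\|f\|_\infty$, $\|\nabla f\|_\infty$ and $\|\nabla^2f\|_\infty$ for all $v$ and all $f\in\mathcal D_v$.

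**Step I.** The minimizing property of $\hat\phi$ reduces Theorem 2 to the following statement.

**Proposition 4 (localized deviations).** *Assume (7). With probability at least $1-C/n$, the following bounds hold for all $v$, all $f\in\mathcal D_v$ and all $\varepsilon\in(0,1/\beta]$, where $\rho^2=(v+\tau)/n$:*

$$P\|\nabla f\|^2\lessapprox P_n\|\nabla f\|^2+\rho^2,\qquad P_n\|\nabla f\|^2\lessapprox P\|\nabla f\|^2+\rho^2,\tag{8}$$

$$|(P_n-P)f|\lessapprox\varepsilon P\|\nabla f\|^2+\rho^2/\varepsilon.\tag{9}$$

**Step II.** We smooth $f$ at each dyadic scale $h$. First we resample the coordinates of $\mu$ with $\sigma_j\le h$. Then we contract slightly toward the mean and add a small Gaussian vector. Log-concavity shows that this changes $f$ by about $h\|\nabla f\|_{L^2(P)}$ (Lemma 11). The smoothed function is described, outside a small set, by about $(v+\tau)h^{-2}$ parameters, including the directions (Lemma 12).

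**Step III.** We chain over the scales. The increment at scale $h$ contributes about

$$h\|\nabla f\|_{L^2(P)}\sqrt{(v+\tau)h^{-2}/n}=\rho\|\nabla f\|_{L^2(P)}.$$

**Technical challenge.** The directions are not identifiable, so we cannot localize them. Their joint covariance can also be arbitrarily ill-conditioned and oblique to the frequency boxes. We handle both problems by smoothing the whole difference $f$ with one linear operator and comparing singular values.

A further problem is that a data-dependent direction can align with individual observations, which makes the increments large there. We clip each increment at a level of order $h^2/\varepsilon$. The excess is then controlled by $\varepsilon\|\nabla f\|^2$ and a bound on large coordinates (Lemma 10). Full proofs are in Appendices B and C.

### 5.4. Discussion of the rate

Theorems 1 and 3 give the main result.

**Corollary 5.** *For every admissible $\gamma$, uniformly over $1\le\tau\le n$,*

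$$\mathscr R_n(\gamma,\tau)=n^{o(1)}\Big(n^{-2/(2+\theta(\gamma))}+\frac\tau n\Big).$$

The corresponding statement for regression is false.

**Proposition 6.** *Suppose one instead observes $(X_i,\phi_0(X_i)+\xi_i)$ with independent standard normal errors. For every admissible $\gamma$, the minimax squared $L^2(P)$ risk for $\phi_0$ over $\mathcal P(1,K)\times\mathcal F^\gamma$ is at least $cn^{-1/2}$. This holds even if $g$ is known and only $u_1$ is unknown.*

We measure blocks in the supremum norm because nothing ties $UX$ to the uniform measure. The paper [PI] uses $L^2$ norms together with a density bound. Our estimator also covers that situation.

**Proposition 7.** *Replace $\|g_s\|_\infty$ in (4) by $\|g_s\|_{L^2([0,1]^\infty)}$. Suppose that $|s|_\infty+|s|_1/2\le(1-c)\gamma(s)$ for some $c\in(0,1)$. Suppose also that, for a fixed $B$, any $j$ of the variables $\langle u_i,X\rangle\bmod1$ have joint density at most $B^j$ under $P$. Then the first bound of Theorem 3 still holds.*

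This includes the interaction potentials of [PI] on cubes with polynomially decaying sides, for source densities bounded above and below. Their model also allows a separate coordinatewise component and weaker density bounds, which we do not treat.

## 6. Poly-logarithmic rates for efficient estimators

Let $\mu_\star\in\mathcal M(1)$ be the centered Gaussian measure with $\sigma_j=1/(2d)$ for $d\le j<2d$, where $d=1,2,4,\dots$. It can be realized as a Gaussian wavelet series with the eigenvalue decay of Brownian motion.

Let $\mathcal F_1$ be the class of Example 3 with one direction and any $\alpha\ge1$. Every admissible $\mathcal F^\gamma$ contains such a class. By Theorem 3, the minimax risk over $\mathcal F_1$ with source $\mu_\star$ is at most $(\log n)^C/n$.

A *statistical query* with tolerance $\nu$ submits a measurable $\psi:H\to[-1,1]$ and receives any number within $\nu$ of $Q\psi$. A *polynomial-time estimator* reads coordinates of its inputs on demand. Given the samples and $x$, it computes the first $n$ coordinates of $\widehat T(x)$ in time polynomial in $n$. Both kinds of algorithm may be randomized.

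**Theorem 8.** *Let the source be $\mu_\star$, known to the estimator.*

1. *Fix $A>0$. For large $n$, every algorithm making at most $n^A$ statistical queries of tolerance $n^{-A}$ has worst-case risk at least $(\log n)^{-C}$ over $\mathcal F_1$, where $C$ depends only on $\alpha$.*
2. *Suppose a polynomial-time estimator has risk at most $n^{-c}$ over $\mathcal F_1$, for some $c>0$ and all large $n$. Then the lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

The proof is in Appendix D.

## 7. Conclusion

The minimax exponent for γ-smooth OT maps does not depend on whether the coordinates are known. It can be attained without knowing the smoothness, for sources that include Gaussian processes and diffusions. When the coordinates are unknown, the curse of dimensionality returns as a computational obstruction.

Three questions remain open. We have not determined the factor $n^{o(1)}$. The upper bound uses a reference measure with independent coordinates, and so does not cover every log-concave source. The hardness proof uses repeated eigenvalues, and efficient estimation may be easier for a source with a simple spectrum.

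## Appendix A. Proofs of the lower bounds

We use three standard facts.

- **Fano's inequality** [Ts]. Suppose $N\ge16$ parameters are pairwise at distance at least $2\Delta$, and each data law has divergence at most $\frac14\log N$ from one common law. Then the minimax squared risk is at least $\Delta^2/2$.
- **Packing.** There is an absolute $c_1\in(0,1)$ such that, for large $d$, the unit sphere of $\mathbb R^d$ contains a set $\mathcal W_d$ of $\lceil e^{c_1d}\rceil$ vectors with $|\langle w,w'\rangle|\le1/2$ for $w\ne w'$.
- **Jackson's inequality** [Ni, Chapter 5]. A smooth 1-periodic function $g$ of $d$ variables lies within $C_{m,d}\sum_i2^{-ms_i}\|\partial_i^mg\|_\infty$ of $\mathcal T_s$ in the supremum norm.

We also need a divergence bound. Let $P=N(0,\Sigma)$ on $\mathbb R^d$, and let $\phi$ be smooth with bounded gradient and $\|\nabla^2\phi\|_\infty\le1/2$. A change of variables and Gaussian integration by parts give

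$$\begin{aligned}D\big((\mathrm{Id}-\nabla\phi)_\#P\,\|\,P\big)&=P\Big[\tfrac12\|\Sigma^{-1/2}\nabla\phi\|^2-\operatorname{tr}\nabla^2\phi-\log\det(I-\nabla^2\phi)\Big]\\&\le P\Big[\tfrac12\|\Sigma^{-1/2}\nabla\phi\|^2+\|\nabla^2\phi\|_F^2\Big].\end{aligned}\tag{10}$$

**Lemma 9.** *Fix $s\ne0$ with $\Gamma=\gamma(s)+|s|_\infty<\infty$, and an integer $m\ge\Gamma$. There is $c>0$ such that the following holds for every $t\in\mathbb N_0$. Let $g$ be a smooth 1-periodic function of the variables in $\operatorname{supp}s$, with*

$$\|g\|_\infty\le c2^{-t\Gamma},\qquad\|\partial_i^mg\|_\infty\le c2^{-t\Gamma+mts_i}.$$

*Then $g$ has an expansion whose blocks satisfy (4).*

*Proof.* Jackson's inequality gives $G_j\in\mathcal T_{(t+j)s}$ with $\|g-G_j\|_\infty\le Cc2^{-t\Gamma-jm}$ for $j\ge0$. Put $G_{-1}=0$. Then $G_j-G_{j-1}\in\mathcal T_{(t+j)s}$ has norm at most $R2^{-(t+j)\Gamma}$ when $c$ is small. These differences sum to $g$. ∎

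**Proof of Theorem 1.** The two hypotheses $\phi=0$ and $\phi=cn^{-1/2}\sin(2\pi\langle e_1,x\rangle)$, together with (10), give the lower bound $c/n$. This proves part 1 when $\theta=0$, and part 2 when $\tau$ is bounded.

Now fix $s$ with $\theta_s=(|s|_1-2|s|_\infty)/\gamma(s)>0$. Let $t$ be the smallest integer with $2^{t\gamma(s)(2+\theta_s)}\ge n$. Divide $[0,1]^{\operatorname{supp}s}$ into $N=2^{t|s|_1}$ boxes with sides $2^{-ts_i}$. In box $z$, place a rescaled copy $\psi_z$ of a fixed nonzero smooth bump, and extend periodically. For $\omega\in\{0,1\}^N$ put

$$\phi_\omega=a2^{-t\Gamma}\sum_z\omega_z\psi_z.$$

We have $\|\nabla^2\phi_\omega\|_\infty\le Ca2^{-t(\gamma(s)-|s|_\infty)}\le Ca$. By Lemma 9, $\phi_\omega\in\mathcal F^\gamma$ for a small constant $a$. The other coordinates are independent and unchanged, so (10) gives

$$nD(Q_\omega\|P)\le Ca^2n2^{-2t(\gamma(s)-|s|_\infty)}\le Ca^2N.$$

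The Varshamov–Gilbert lemma provides $2^{N/8}$ vectors $\omega$ at pairwise Hamming distance at least $N/8$. The Gaussian density is bounded below on the unit cube, so their maps have squared distances at least $ca^22^{-2t\gamma(s)}$. For small $a$, Fano's inequality gives risk at least $cn^{-2/(2+\theta_s)}$. Letting $\theta_s$ approach $\theta$ proves part 1.

For part 2, let $d=\lfloor\tau\rfloor$ be large and take $P=N(0,I_d)$ on a $d$-dimensional subspace. Put $r=\sqrt{d/n}\le1$ and

$$\phi_w(x)=a\sin(2\pi r\langle w,x\rangle),\qquad w\in\mathcal W_d.$$

For small $a$ these potentials belong to $\mathcal F^\gamma$, and (10) gives $nD(Q_w\|P)\le Ca^2d$. Also $P\nabla\phi_w=2\pi ae^{-2\pi^2r^2}rw$. By Jensen's inequality, the maps are separated by at least $car$. Fano's inequality completes the proof. ∎

**Proof of Proposition 6.** Take $d=\lceil\sqrt n\rceil$, $P=N(0,I_d/d)$, and $\phi_w(x)=a\sin(2\pi\langle w,x\rangle)$ for $w\in\mathcal W_d$. The divergence of the data from the law with $\phi_0=0$ is $\frac n2P\phi_w^2\le Ca^2d$.

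Apply Bessel's inequality to the orthonormal functions $\sqrt d\,x_j$ and integrate by parts. This gives

$$P(\phi_w-\phi_{w'})^2\ge d^{-1}\|P\nabla(\phi_w-\phi_{w'})\|^2\ge ca^2/d.$$

Fano's inequality with small $a$ proves the claim. ∎

## Appendix B. Proof of the upper bound

**Proof of Theorem 2.** Write $Y_i=T_0(X_i')$, where the $X_i'$ are an independent sample from $P$ with empirical measure $P_n'$. Up to a term independent of $\phi$, criterion (6) equals

$$(P_n-P_n')\varphi+P_n'r_\phi+\lambda v/n.$$

Fix $v$ and $\phi\in\mathcal S_v$, and put $f=\hat\phi-\phi\in\mathcal D_{\max(v,\hat v)}$. The choice of $\hat\phi$ gives

$$P_n'r_{\hat\phi}\le P_n'r_\phi+(P_n-P_n')f+\frac{\lambda(v-\hat v)+1}n.\tag{11}$$

Work on the event where Proposition 4 holds for both samples. By (2),

$$\|\nabla f\|^2\le4(1+\beta)(r_{\hat\phi}+r_\phi).$$

Hence (8) yields an absolute $C'$ such that

$$M^{-C'}P\|\nabla f\|^2\le P_n'r_{\hat\phi}+P_n'r_\phi+\frac{\hat v+v+\tau}n.$$

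Insert (11), and apply (9) to both samples. Choose $\varepsilon$ to be a fixed negative power of $M$, small enough that the resulting gradient term is at most half the left side. For an absolute $C_0$, we obtain

$$\tfrac12M^{-C'}P\|\nabla f\|^2\le2P_n'r_\phi+M^{C_0}\frac{\hat v+v+\tau}n+\frac{\lambda(v-\hat v)}n.$$

If $\lambda\ge M^{C_0}$, the terms containing $\hat v$ have nonpositive sum. On the complementary event, which has probability at most $C/n$, use $\|\nabla f\|\le\beta$. Taking expectations gives

$$\mathbb EP\|\nabla f\|^2\lessapprox\ell(\phi)+(\lambda v+\tau)/n.$$

Finally, (2) gives $P\|\nabla\varphi-T_0\|^2\lessapprox\ell(\phi)$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.** Here $M=n^{(1+o(1))/\log\log n}$. Thus $M$ and $\lambda$ are $n^{o(1)}$, and $\lambda\ge M^{C_0}$ for large $n$. Markov's inequality with $r=\sqrt{\log n}$ bounds the left side of (7) by $2M^{-r}e^{K(r+1)^2}$. This is eventually below $n^{-4}$.

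Put $J=(\log_2n)/(2+\theta)$ and $\bar\phi=\sum_{\gamma(s)\le J}g_s\circ U$. By (3) and (4), for large $n$ all these scales belong to $\mathcal A$. Their blocks, and the directions on which they depend, meet the norm constraints of Section 5.1.

For such a scale and $t\le|s|_\infty$, let $s_i'=\min(s_i,t)$. Then

$$|s'|_1-2t\le\theta\gamma(s')\le\theta J.$$

Larger values of $t$ only decrease the expression defining $\mathfrak d(s)$, so $\mathfrak d(s)\le2^{\theta J}$. Hence $\bar\phi\in\mathcal S_v$ for some $v\le2^{\theta J+1}\le n$.

By (2) and (5), $\ell(\bar\phi)\le2^{-2J+o(J)}$. Since $2^{\theta J}/n=2^{-2J}=n^{-2/(2+\theta)}$, Theorem 2 gives the claim.

In Example 3 with the stated tuning, (7) holds once $M\ge e^K$. The factor $2^{o(J)}$ in (5) is then polynomial in $J$, and $M,\lambda$ are polynomial in $\log n$. ∎

**Proof of Proposition 7.** The space $\mathcal T_s$ has at most $2^{|s|_0+|s|_1}$ frequencies. By Cauchy–Schwarz,

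$$\|g_s\|_\infty\le R2^{|s|_0/2-c\gamma(s)}4^{-|s|_\infty}.$$

By (3), $|s|_0=o(\gamma(s))$ as $\gamma(s)\to\infty$, and there are $2^{o(J)}$ scales with $\gamma(s)\le J$. The series of Hessians therefore converges uniformly. For large $n$, the truncation $\bar\phi$ again lies in $\mathcal S_v$, and $\frac12\|\cdot\|^2-\bar\phi$ is $\eta/2$-strongly convex.

The supremum formula for $r_{\bar\phi}$ now gives $r_{\bar\phi}\le\eta^{-1}\|\nabla(\phi_0-\bar\phi)\|^2$ pointwise. Apply the $L^2$ Bernstein inequality to each omitted block. Passing to $L^2(P)$ costs a factor $B^{|s|_0/2}=2^{o(\gamma(s))}$. Summing as in (5) gives $\ell(\bar\phi)\le2^{-2J+o(J)}$, and Theorem 2 applies. ∎

## Appendix C. Proofs of lemmas for the upper bound

This appendix proves Proposition 4. We use the following published results.

- **(F1)** If $\mu$ is log-concave and $N$ is a continuous seminorm with $\mu N^2\le h^2$, then $\mu e^{N/(c_0h)}\le2$ for an absolute $c_0$ [Bor].
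- **(F2)** A log-concave law on $\mathbb R$ with variance $\sigma^2$ has Poincaré constant at most $12\sigma^2$ [Bob]. Poincaré inequalities tensorize.
- **(F3)** An isotropic log-concave density $\mathsf p$ on $\mathbb R^d$ satisfies $\mathsf p(z)\ge e^{-Cd}\sup\mathsf p$ for $\|z\|\le1/9$, with $C$ absolute [LV, Theorem 5.14].
- **(F4)** If $F(a,x)$ is a polynomial of degree at most $D$ in $a\in\mathbb R^m$ for each $x$, then the sets $\{x:F(a,x)>0\}$ have VC dimension at most $Cm\log(2D)$ [AB, Theorem 8.3].
- **(F5)** For a class of VC dimension at most $V\ge1$, with probability at least $1-n^{-3}$ every member $A$ satisfies $|\sqrt{P_nA}-\sqrt{PA}|\le C\sqrt{V\log n/n}$. This follows from [BBL, Theorem 5.1] and Sauer's lemma.

The classes $\mathcal D_v$ are invariant under translations, so we may assume that $\mu$ is centered. Let $\Sigma$ be its covariance. Put $\Lambda=C_1L^2$ for a large absolute $C_1$, and note that $\log(nM)\le2L^2$. For $0\le F\le B$, condition (7) gives

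$$PF\le M\mu F+Bn^{-4},\qquad\mu F\le MPF+Bn^{-4}.\tag{12}$$

### C.1. Large coordinates

The next proof uses a decoupling argument that goes back to Bourgain [Bou].

**Lemma 10.** *Let $A$ be a bounded operator with $\mu\|Ax\|^2\le\varsigma$ and $\mu\langle u,Ax\rangle^2\le h^2$ for all $\|u\|\le1$. Then each such $u$ satisfies*

$$P(|\langle u,Ax\rangle|>\Lambda h)\le2n^{-4}.$$

*Moreover, with probability at least $1-3n^{-3}$, for all $\|u\|\le1$ and $m\le n$, the $m$-th largest of the numbers $|\langle u,AX_i\rangle|$ is at most $\Lambda(h+\sqrt{\varsigma/m})$.*

*Proof.* The first assertion follows from (F1) and (12).

Put $V_i=AX_i\mathbf 1\{p(X_i)\le M\}$. With probability at least $1-n^{-3}$, we have $V_i=AX_i$ for all $i$. By (F1),

$$\mathbb Ee^{|\langle u,V_i\rangle|/(c_0h)}\le3M,\qquad\mathbb Ee^{\|V_i\|/(c_0\sqrt\varsigma)}\le3M.$$

In particular, $\max_i\|V_i\|\le\Lambda\sqrt\varsigma$ with probability at least $1-n^{-3}$.

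Fix disjoint index sets $I,I'$ of total size $m$, and fix signs on them. Write $V_I=\sum_{i\in I}\pm V_i$. Conditioning on $V_{I'}$ and applying Markov's inequality gives

$$\Pr\Big(\langle V_I,V_{I'}\rangle>\tfrac14\Lambda hm\|V_{I'}\|\Big)\le(3M)^me^{-\Lambda m/(4c_0)}.$$

There are at most $(4n)^m$ choices of sets and signs. With probability at least $1-n^{-3}$, none of these events occurs for any $m$.

Let $S_m$ be the largest norm of a signed sum of at most $m$ distinct $V_i$. The off-diagonal part of its square is four times the average of $\langle V_I,V_{I'}\rangle$ over all splittings of its index set. Hence

$$S_m^2\le m\Lambda^2\varsigma+\Lambda hmS_m,\qquad\text{so}\qquad S_m\le\Lambda(\sqrt{m\varsigma}+hm).$$

The $m$-th largest of the $|\langle u,V_i\rangle|$ is at most $S_m/m$. ∎

### C.2. Smoothing at a given scale

Let $t_*=\lceil\log_2n\rceil$. For $0\le t\le t_*$, put $h_t=2^{-t}$, and let $\Pi_t$ be the projection onto the span of the $e_j$ with $\sigma_j>h_t$. Then

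$$\Pi_0=0,\qquad\operatorname{rank}\Pi_t\le\tau4^t.$$

Set $\delta_0=0$ and $\delta_t=h_t/(2L)$ for $t\ge1$. With independent $X'\sim\mu$ and $Z\sim N(0,\Sigma)$, define

$$\mathcal K_tF(x)=\mathbb EF\Big((1-\delta_t)\big(\Pi_tx+(I-\Pi_t)X'\big)+\delta_tZ/\Lambda\Big).\tag{13}$$

For $f\in\mathcal D_v$ write $f_t=\mathcal K_tf$. The function $f_0$ is constant.

The directions occurring in $f$ lie in a subspace of dimension $d$, with $1\le d\le2L$. Let $w_1,\dots,w_d$ be an orthonormal basis of it, and let $W$ be the projection onto it. Then $f=f\circ W$. Define

$$z_t(x)=\min\Big\{2,\ \sum_{j=1}^d\Big[h_t\big(|\langle w_j,x\rangle|-\Lambda\big)_++\big(|\langle w_j,(I-\Pi_t)x\rangle|-\Lambda h_t\big)_+\Big]\Big\},$$

and put $b_t=\Lambda'h_t+z_t$, where $\Lambda'=8L\Lambda$.

**Lemma 11.** *For every $f\in\mathcal D_v$ and $0\le t\le t_*$,*

$$\|f-f_t\|_{L^2(P)}\lessapprox h_t\|\nabla f\|_{L^2(P)}+n^{-2}.\tag{14}$$

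*Moreover, pointwise on $H$,*

$$|f-f_t|\le\|\nabla f\|b_t+\tfrac\beta2b_t^2,\qquad\|\nabla f-\mathcal K_t\nabla f\|\le\beta b_t.\tag{15}$$

*Proof.* By (12), it suffices to prove (14) with $\mu$ in place of $P$. Let $X\sim\mu$, and let $\mathbb E_t$ denote conditional expectation given $\Pi_tX$. Define

$$\mathcal Of(x)=\mathbb Ef\big((1-\delta_t)x+\delta_tZ/\Lambda\big).$$

Independence of the coordinates gives $f_t=\mathbb E_t\mathcal Of$. By (F2),

$$\|f-\mathbb E_tf\|_{L^2(\mu)}\le\sqrt{12}\,h_t\|\nabla f\|_{L^2(\mu)}.$$

Since $\mathbb E_t$ is a contraction, it remains to bound $\|f-\mathcal Of\|_{L^2(\mu)}$.

The vector $WX$ is centered and log-concave, with covariance $S=W\Sigma W\preceq I$. The case $S=0$ is trivial. Otherwise $WX$ has a log-concave density $\mathsf p$ on the range of $S$. Let $z$ be in this range with $\|S^{-1/2}z\|\le1/9$, and let $0\le r\le\delta_t\le1/(2d)$. Log-concavity and (F3) give

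$$\mathsf p((1-r)x+rz)\ge\mathsf p(x)^{1-r}\mathsf p(z)^r\ge e^{-Cdr}\mathsf p(x).$$

Thus the density of $(1-r)WX+rz$ is at most $(1-r)^{-d}e^{Cdr}\mathsf p\le C\mathsf p$.

Write $WZ=S^{1/2}G$ with $G$ standard normal on the range of $S$. Outside an event of probability at most $2n^{-4}$, we have $\|G\|\le\Lambda/9$ and $\|WX\|\le\Lambda\sqrt d$. In that case

$$\big|f(X)-f((1-\delta_t)X+\delta_tZ/\Lambda)\big|\le2\Lambda\sqrt d\int_0^{\delta_t}\big\|\nabla f((1-r)X+rZ/\Lambda)\big\|\,dr.$$

Condition on $Z$ and use the density bound with $z=WZ/\Lambda$. On the exceptional event use $|f|\le\beta$. The inequalities of Jensen and Minkowski yield

$$\|f-\mathcal Of\|_{L^2(\mu)}\le C\Lambda\sqrt d\,\delta_t\|\nabla f\|_{L^2(\mu)}+C\beta n^{-2}.$$

This proves (14).

For (15), let $\xi$ be the random argument of $F$ in (13). Then

$$\xi-x=-\delta_tx+(1-\delta_t)(I-\Pi_t)(X'-x)+\delta_tZ/\Lambda,$$

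and therefore

$$\big(\mathbb E\|W(\xi-x)\|^2\big)^{1/2}\le h_t\|Wx\|+\|W(I-\Pi_t)x\|+2\sqrt d\,h_t.$$

If $z_t(x)<2$, the right side is at most $b_t(x)$, and Taylor's formula gives (15). If $z_t(x)=2$, both inequalities follow from $|f|\le\beta$ and $\|\nabla f\|\le\beta$. ∎

### C.3. Counting parameters

Let $A_t=\Sigma^{-1/2}\Pi_t$. This is a bounded operator of rank at most $\tau4^t$.

**Lemma 12.** *For each $v$ and $t\le t_*$ there is a deterministic family $\mathcal Q_t$ of functions on $H$ with the following properties.*

1. *It is described by $\lessapprox(v+\tau)4^t$ real parameters. At each $x$, the function value is a polynomial of degree $\lessapprox n$ in these parameters.*
2. *For every $f\in\mathcal D_v$ there is a set $E_t$ outside which $f_t$ and each $\langle w_j,\mathcal K_t\nabla f\rangle$ are uniformly within $M^Cn^{-2}$ of members of $\mathcal Q_t$.*
3. *The set $E_t$ is a union of at most $M^C$ sets $\{x:|\langle u,A_tx\rangle|>2\Lambda\}$ with $\|u\|\le1$.*

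*Proof.* For $t=0$, take the constants and $E_0=\varnothing$. Let $t\ge1$.

Both $f$ and $\langle w_j,\nabla f\rangle$ are sums of two blocks $g\circ U$ for each $s\in\mathcal A$ with $\mathfrak d(s)\le v$. Each block has $g\in\mathcal T_s$ and $\|g\|_\infty\lessapprox1$. Blocks with $s=0$ are constant. Fix any other block, keep only its $k'\le k$ active coordinates, and order them so that $s_1\ge\dots\ge s_{k'}$.

Now $U:H\to\mathbb R^{k'}$ has norm at most $\sqrt kL$. The number of frequencies of $g$ is at most

$$2^{k+|s|_1}\le2^k\mathfrak d(s)4^{|s|_\infty}\le Mn^3,$$

and each Fourier coefficient has modulus $\lessapprox1$.

Put $D=(U\Sigma U^*)^{1/2}$. The polar decomposition gives $U\Sigma^{1/2}=DB_0$ with $\|B_0\|\le1$. Let $N=\operatorname{diag}(2^{s_i})$, and take a singular value decomposition $DN=O\operatorname{diag}(\nu_i)O'$ with nonincreasing $\nu_i$. Then

$$\nu_i\le\|D\|2^{s_i}\le\sqrt kL2^{s_i}.$$

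Set $B=O^\top B_0\Pi_t$, and for a frequency $l$ set $\xi=O^\top Dl$. Since $\xi=\operatorname{diag}(\nu_i)O'N^{-1}l$ and $\|N^{-1}l\|\le\sqrt k$, we have

$$|\xi_i|\le kL2^{s_i},\qquad\langle l,U\Pi_tx\rangle=\langle\xi,BA_tx\rangle.$$

By (13), the operator $\mathcal K_t$ sends $e^{2\pi\mathrm i\langle l,Ux\rangle}$ to

$$m_l\,e^{2\pi\mathrm i(1-\delta_t)\langle\xi,BA_tx\rangle},\qquad\text{where}\quad|m_l|\le\exp\big(-2\pi^2\delta_t^2\|\xi\|^2/\Lambda^2\big).$$

Discard the frequencies with $\|\xi\|>\Lambda^2/\delta_t$. Each of them has $|m_l|\le e^{-\Lambda}$. The remaining ones satisfy $|\xi_i|\le L^C2^{\min(s_i,t)}$.

Suppose that every coordinate of $BA_tx$ has absolute value at most $2\Lambda$. The phase in coordinate $i$ is then bounded by $\omega_i=L^C2^{\min(s_i,t)}$, with a larger absolute $C$. Replace its exponential by the Taylor polynomial of degree $n_i-1$, where $n_i=\lceil e^2\omega_i+\Lambda\rceil$. The error is at most $(e\omega_i/n_i)^{n_i}\le e^{-\Lambda}$. The error in the product over $i$ is at most $2^ke^{-\Lambda}$.

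Sum over frequencies and take real parts. Since $e^{-\Lambda}\le n^{-5}$, we obtain

$$|\mathcal K_t(g\circ U)(x)-\pi(BA_tx)|\lessapprox n^{-2},$$

where $\pi$ is a real polynomial of degree less than $n_i$ in its $i$-th variable. The numbers $n_i$ do not depend on $g$ or $U$. The number of coefficients of $\pi$ is

$$\prod_in_i\le L^{Ck}\prod_i2^{\min(s_i,t)}\lessapprox v4^t.$$

The matrix $B$, as a map on the range of $\Pi_t$, has at most $k\tau4^t$ entries.

Let $\mathcal Q_t$ consist of sums of one such expression for each of the at most $2|\mathcal A|$ blocks, with all coefficients and matrix entries free. The degree in these parameters is at most $1+\max\sum_in_i\lessapprox n$. Finally, let $E_t$ be the set where some coordinate of some $BA_tx$ exceeds $2\Lambda$ in absolute value. The rows of the matrices $B$ constructed above have norm at most one, which gives property 3. ∎

### C.4. Proof of Proposition 4

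**The good event.** For each $t\le t_*$, apply Lemma 10 to two operators:

- to $I-\Pi_t$, with $(h,\varsigma)=(h_t,\tau)$;
- to $A_t$, with $(h,\varsigma)=(1,\tau4^t)$.

The first gives, for all $\|u\|\le1$,

$$P_n\big(|\langle u,(I-\Pi_t)x\rangle|-\Lambda h_t\big)_+^2\le\frac{\Lambda^2\tau}n\sum_{m=1}^n\frac1m.$$

The second shows that $|\langle u,A_tX_i\rangle|>2\Lambda$ for at most $\tau4^t$ indices. Using also the population tail bound in that lemma and $z_t\le2$, we get, simultaneously for all $f$,

$$(P+P_n)z_t^2\lessapprox\tau/n,\qquad(P+P_n)(E_t)\lessapprox4^t\tau/n.\tag{16}$$

Next consider the sets

$$\{\pm(q-q')>y\}\qquad\text{and}\qquad\Big\{\sum_{j\le2L}q_j^2>y^2\Big\},$$

where $q,q_j\in\mathcal Q_t$, $q'\in\mathcal Q_{t-1}$ and $y\ge0$. By Lemma 12 and (F4), their VC dimension is $\lessapprox(v+\tau)4^t$. By (F5), every such set $A$ satisfies

$$\big|\sqrt{P_nA}-\sqrt{PA}\big|\lessapprox2^t\rho.\tag{17}$$

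There are $O(\log^2n)$ pairs $(v,t)$. All these statements therefore hold together with probability at least $1-C/n$. The rest of the proof is deterministic. Fix $v$ and $f\in\mathcal D_v$.

**Proof of (8).** Let $G_t$ be the Euclidean norm of the vector of approximants to $\langle w_j,\mathcal K_t\nabla f\rangle$ from Lemma 12. By (15), there is a number $Y$ with $\beta\le Y\lessapprox1$ such that, with $y_t=Yh_t$,

$$\big|\|\nabla f\|-G_t\big|\le y_t\quad\text{outside }E_t\cup\{z_t>h_t\}.$$

By (16) and Markov's inequality, this exceptional set has $(P+P_n)$-measure $\lessapprox4^t\rho^2$. Applying (17) to $\{G_t>2y_t\}$ gives

$$P(\|\nabla f\|>3y_t)\le2P_n(\|\nabla f\|>y_t)+M^C4^t\rho^2.\tag{18}$$

For $0\le a\le y_0$, we have

$$a^2\le9y_{t_*}^2+36\sum_{t=1}^{t_*}y_t^2\mathbf 1\{a>3y_t\},\qquad\sum_{t=1}^{t_*}y_t^2\mathbf 1\{a>y_t\}\le\tfrac43a^2.$$

Multiply (18) by $y_t^2$ and sum. Since $4^ty_t^2=Y^2$ and $y_{t_*}^2\lessapprox\rho^2$, the first inequality in (8) follows. Exchanging $P$ and $P_n$ proves the second.

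**Proof of (9).** Put $F_t=f_t-f_{t-1}$. Since $f_0$ is constant,

$$(P_n-P)f=\sum_{t=1}^{t_*}(P_n-P)F_t+(P_n-P)(f-f_{t_*}).$$

For $\varepsilon\le1/\beta$, (15) gives $|f-f_t|\le\frac\varepsilon2\|\nabla f\|^2+b_t^2/\varepsilon$. Let $\overline F_t$ be $F_t$ clipped to $[-c_t,c_t]$, where $c_t=10\Lambda'^2h_t^2/\varepsilon$. Then

$$|F_t-\overline F_t|\le\varepsilon\|\nabla f\|^2+2(z_t^2+z_{t-1}^2)/\varepsilon.$$

By (16) and (8),

$$(P+P_n)\Big(|f-f_{t_*}|+\sum_{t=1}^{t_*}|F_t-\overline F_t|\Big)\lessapprox\varepsilon P\|\nabla f\|^2+\rho^2/\varepsilon.\tag{19}$$

It remains to bound $(P_n-P)\overline F_t$. Let $\widetilde F_t$ be the difference of the approximants to $f_t$ and $f_{t-1}$, clipped at the same level. Lemma 12 gives

$$|\widetilde F_t-\overline F_t|\le M^Cn^{-2}+2c_t\mathbf 1_{E_t\cup E_{t-1}}.$$

Note that $4^tc_t\lessapprox1/\varepsilon$. By (16) and (14),

$$(P+P_n)|\widetilde F_t-\overline F_t|\lessapprox\rho^2/\varepsilon,\qquad\|\widetilde F_t\|_{L^2(P)}\lessapprox h_t\|\nabla f\|_{L^2(P)}+n^{-2}+c_t2^t\rho.\tag{20}$$

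For $0<y<c_t$, inequality (17) applies to the sets $\{\pm\widetilde F_t>y\}$. Integrating over $y$ gives

$$|(P_n-P)\widetilde F_t|\lessapprox\int_0^{c_t}\Big(2^t\rho\sqrt{P(|\widetilde F_t|>y)}+4^t\rho^2\Big)dy.$$

Bound the square root by $1$ for $y\le c_t/n$, and by $\|\widetilde F_t\|_{L^2(P)}/y$ for larger $y$. Using (20), $\rho\ge n^{-1/2}$ and $2^t\le2n$, we obtain

$$|(P_n-P)\widetilde F_t|\lessapprox2^t\rho\|\widetilde F_t\|_{L^2(P)}+4^tc_t\rho^2\lessapprox\rho\|\nabla f\|_{L^2(P)}+\rho^2/\varepsilon.$$

Finally, $\rho\|\nabla f\|_{L^2(P)}\le\varepsilon P\|\nabla f\|^2+\rho^2/\varepsilon$. Summing over $t\le t_*\le L$ and using (19) and (20) proves (9). ∎

## Appendix D. Proofs of Section 6

Let $d$ be a large power of two, and let $H_d=\operatorname{span}(e_d,\dots,e_{2d-1})$. Set

$$m=\lceil\alpha+1\rceil,\qquad\sigma=\frac1{2d},\qquad\omega=\sqrt{8\pi d},\qquad\varepsilon=d^{-2m-1},\qquad\Delta=\frac{\sigma\varepsilon}{4\omega}.$$

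For a unit vector $w\in H_d$, put $F_w(x)=\sin(\omega\langle w,x\rangle/\sigma)$.

**Lemma 13.** *For large $d$ and every unit $w\in H_d$, there is $\phi_w\in\mathcal F_1$ with the following properties. Its gradient takes values in the unit ball of $H_d$, and $\|\nabla\phi_w\|_{L^2(\mu_\star)}\ge\Delta$. The measure $Q_w=(\mathrm{Id}-\nabla\phi_w)_\#\mu_\star$ is within total variation distance $2e^{-\omega^2/2}$ of $(1+\varepsilon F_w)\mu_\star$.*

*Proof.* Let $\mathsf n$ be the standard normal density, and define

$$a(z)=\frac1{\mathsf n(z)}\int_{-\infty}^z\mathsf n(y)\sin(\omega y)\,dy,\qquad V_r(z)=-\frac{a(z)}{1+r\sin(\omega z)},\quad0\le r\le\varepsilon.$$

The integral over the whole line vanishes, so the Gaussian tail bound gives $|a|\le\sqrt{\pi/2}$. Let $\Psi_r$ be the flow of the bounded smooth field $V_r$.

Let $\Phi_r$ be the distribution function of the density $\mathsf n(z)(1+r\sin\omega z)$. Differentiation shows that $\Phi_r(\Psi_r(z))$ is constant in $r$. Hence $\Psi_r$ pushes $\mathsf n$ forward to that density.

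The identity $a'=za+\sin\omega z$ gives, by induction, $|V_r^{(j)}|\le C_j\omega^j$ on $[-3\omega,3\omega]$. Trajectories starting in $[-2\omega,2\omega]$ remain in that larger interval. Since $\varepsilon\omega\le1$, differentiating the flow equation and applying Grönwall's inequality inductively gives

$$|(\Psi_\varepsilon-\mathrm{id})^{(j)}|\le C_j\varepsilon\omega^j\quad\text{on }[-2\omega,2\omega].$$

Choose a smooth $\chi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put

$$G(z)=\chi(z/\omega)\int_0^z(y-\Psi_\varepsilon(y))\,dy,\qquad g(y)=\sigma^2G(y/\sigma).$$

For large $d$, the function $g$ is supported in $(-1/2,1/2)$, and we extend it periodically. We have $\|g\|_{C^m}\le C\varepsilon\omega^{m+1}\sigma^{-m}\to0$. By Lemma 9, $\phi_w(x)=g(\langle w,x\rangle)$ belongs to $\mathcal F_1$. Its gradient lies in the unit ball of $H_d$.

Under $\mu_\star$, the variable $z=\langle w,x\rangle/\sigma$ is standard normal and independent of the component orthogonal to $w$. The map sends $z$ to $\Psi_\varepsilon(z)$ whenever $|z|\le\omega$. This proves the total variation bound.

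Finally, $F_w$ is $(\omega/\sigma)$-Lipschitz, so

$$\frac\omega\sigma\|\nabla\phi_w\|_{L^2(\mu_\star)}\ge Q_wF_w-\mu_\star F_w\ge\varepsilon\mu_\star F_w^2-4e^{-\omega^2/2}\ge\frac\varepsilon4.\qquad∎$$

**Proof of Theorem 8, part 1.** Take the packing $\mathcal W_d\subset H_d$ from Appendix A. For distinct members,

$$|\mu_\star(F_wF_{w'})|=\tfrac12\Big|e^{-\omega^2\|w-w'\|^2/2}-e^{-\omega^2\|w+w'\|^2/2}\Big|\le e^{-\omega^2/2}.$$

The Gram matrix of the $F_w$ therefore has norm at most $2$. For every query $\psi$, it follows that $\sum_w(\mu_\star(\psi F_w))^2\le2$.

Choose $d\asymp\log n$ with $|\mathcal W_d|\ge16n^{3A}$ and $8e^{-\omega^2/2}\le n^{-A}$. By Lemma 13, the answer $\mu_\star\psi$ is valid for $Q_w$ for all but at most $8n^{2A}$ vectors $w$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's randomness. For at least half of the vectors $w$, its transcript is the same as under $\phi_0=0$. Its output on that transcript is either at distance at least $\Delta/2$ from $\mathrm{Id}$, or at distance at least $\Delta/2$ from every $\mathrm{Id}-\nabla\phi_w$.

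Thus the risk at $\phi_0=0$ plus the average risk over $w$ is at least $\Delta^2/8$. Since $\Delta\ge d^{-C}$, the claim follows. ∎

**Proof of Theorem 8, part 2.** Consider samples $(Z,\Theta)$ with $Z\sim N(0,I_d)$ and $\Theta\in\mathbb R/2\pi\mathbb Z$, drawn in one of two ways:

- in the *null* case, $\Theta$ is uniform and independent of $Z$;
- in the *planted* case, $\Theta=\omega\langle w,Z\rangle+\xi\bmod2\pi$, where $\xi\sim N(0,1)$ and $w$ is a uniformly random unit vector shared by all samples.

After rescaling, this is the decision version of continuous LWE with frequency $2\sqrt d$ and noise parameter $(2\pi)^{-1/2}$. By [BRST, Theorem 1.1], a polynomial-time distinguisher gives polynomial-time quantum algorithms that approximate GapSVP and SIVP within polynomial factors. We build a distinguisher, treating real-valued samples as in that paper.

Given a sample, keep $Z$ with probability $(1+e^{1/2}\varepsilon\sin\Theta)/2$, and otherwise replace it by $-Z$. In the null case the result is standard Gaussian. In the planted case,

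$$\mathbb E[\sin\Theta\mid Z]=e^{-1/2}\sin(\omega\langle w,Z\rangle),$$

so the result has density $1+\varepsilon\sin(\omega\langle w,z\rangle)$ relative to the standard Gaussian.

Multiply this vector by $\sigma$ and place it in $H_d$. Generate all other coordinates from $\mu_\star$ on demand. The resulting sample has law $\mu_\star$ in the null case and $(1+\varepsilon F_w)\mu_\star$ in the planted case.

Choose $n\ge2d$, polynomial in $d$, with $n^{-c}\le\Delta^2/1000$. Run the estimator on $n$ such samples and $n$ samples from $\mu_\star$. In the planted case, Lemma 13 shows that the target sample is within total variation distance $2ne^{-\omega^2/2}=o(1)$ of a sample from $Q_w$. In either case, Markov's inequality gives

$$\|\widehat T-T_0\|_{L^2(\mu_\star)}\le\Delta/4$$

with probability at least $0.98-o(1)$.

Let $V(x)$ be the metric projection of $\widehat T(x)-x$ onto the unit ball of $H_d$. This projection does not increase the distance to the true displacement. Hence $\mu_\star\|V\|^2\le\Delta^2/16$ in the null case, and $\mu_\star\|V\|^2\ge9\Delta^2/16$ in the planted case.

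Evaluating $V$ at $O(\Delta^{-4})$ fresh points distinguishes the two cases with overall probability at least $0.9$. The total running time is polynomial in $d$. ∎
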